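\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathcal E}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\title{A short proof of the convergence of Generalized Newton Inexact ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Frangella, Diamandis, Stellato, and Udell that GeNI-ADMM, a variant of ADMM with linearized subproblems, variable metrics, and inexact solves, converges at an ergodic $\mathcal O(1/t)$ rate.
The proof moves a saddle point to the origin, compares the minimum of each subproblem with its value there, and adds the two comparisons.
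The resulting inequality bounds the iterates, the suboptimality, and the infeasibility.
It requires no subgradients and no gap function, and it gives explicit constants under weaker hypotheses.
The same inequality yields linear convergence under strong convexity, without the large damping required by the original analysis.
\end{abstract}

\section{Introduction}
The Alternating Direction Method of Multipliers (ADMM) splits a composite convex problem into two subproblems and solves them in turn \citep{boyd}.
At large scale, it pays to replace a subproblem by a quadratic model, to update the model as the iterates move, and to minimize it only approximately.
NysADMM \citep{zhao} does all three.
\citet{geni} introduced Generalized Newton Inexact ADMM (GeNI-ADMM) to cover such methods.
Their main theorem states that the averaged iterates have suboptimality and infeasibility $\mathcal O(1/t)$.

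Their proof has four stages.
It first bounds the iterates by comparison with an exact step.
It then derives perturbed optimality conditions for both subproblems, using that bound and the calculus of $\varepsilon$-subdifferentials.
Next it combines these conditions into an estimate of a primal--dual gap function.
Finally, it converts the gap estimate into the two rates through a lemma of \citet{ouyang}.

In this work, we replace these stages by one inequality.
Its derivation uses only the values of the subproblem objectives, so an inexact solve amounts to a small change in a few squared norms.

\subsection{Contributions}
\begin{enumerate}
\item We prove Theorem~1 of \citet{geni} in full, from the quadratic growth of a strongly convex function about its minimizer.
\item We make its constants explicit and remove several of its hypotheses, including feasibility of the starting point.
\item As by-products, we remove two conditions that \citet{geni} suspected were artifacts of their analysis: the damping condition for linear convergence, and the regularization of the Hessian in NysADMM.
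\end{enumerate}

\subsection{Roadmap}
Sections~\ref{s:problem} and~\ref{s:geni} recall the problem and the algorithm and discuss earlier proofs.
Section~\ref{s:prelim} records our tools and assumptions.
Section~\ref{s:sublinear} proves the main theorem.
Sections~\ref{s:linear} and~\ref{s:app} contain the by-products and are not needed for it.

\subsection{Notation and preliminaries}
All spaces are finite-dimensional real inner-product spaces.
For a symmetric positive semidefinite (psd) matrix $A$, we write $\|y\|_A=\langle y,Ay\rangle^{1/2}$, which may be only a seminorm.
The symbol $\preceq$ is the Loewner order, and $\|M\|$ is the operator norm.
Plain letters such as $x^k$ denote computed iterates, and hats denote exact minimizers of subproblems.

\section{Problem statement}\label{s:problem}
We consider the problem
\begin{equation}\label{e:problem}
\text{minimize}\quad f(x)+g(z)\qquad\text{subject to}\quad Mx+Nz=0,\quad x\in X,\ z\in Z,
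\end{equation}
where $f$ and $g$ are convex, $X$ and $Z$ are closed convex sets, and $M$ and $N$ are linear maps.
Its optimal value is $p^\star$.
Throughout, $\rho>0$ is the penalty parameter and $u$ is the scaled dual variable, so the Lagrange multiplier is $\rho u$.

\section{Generalized Newton Inexact ADMM}\label{s:geni}
GeNI-ADMM takes a splitting $f=f_1+f_2$, psd matrices $\Theta^k,\Psi^k$, tolerances $\varepsilon_x^k,\varepsilon_z^k\ge0$, and a starting point $(x^1,z^1,u^1)$.
Iteration $k\ge1$ has three steps.
\begin{enumerate}
\item Find $x^{k+1}\in X$ with $\|x^{k+1}-\hat x^{k+1}\|\le\varepsilon_x^k$, where $\hat x^{k+1}$ minimizes over $X$ the function
\[
f_1(x)+\langle\nabla f_2(x^k),x-x^k\rangle+\tfrac12\|x-x^k\|_{\Theta^k}^2+\tfrac\rho2\|Mx+Nz^k+u^k\|^2.
\]
\item Find $z^{k+1}\in Z$ at which the function
\[
g(z)+\tfrac12\|z-z^k\|_{\Psi^k}^2+\tfrac\rho2\|Mx^{k+1}+Nz+u^k\|^2
\]
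is within $\varepsilon_z^k$ of its value at a minimizer $\hat z^{k+1}$ over $Z$.
\item Set $u^{k+1}=u^k+Mx^{k+1}+Nz^{k+1}$.
\end{enumerate}
Thus the $x$-error is measured in distance and the $z$-error in value.
The algorithm presupposes that both minimizers exist, as they do when the subproblems are strongly convex.

\subsection{Related work}
Table~\ref{t:related} lists the closest analyses.
The shortest proof we know for exact ADMM is that of \citet{lu}, who treat it as a proximal point method in a fixed seminorm.
Their inexact extension does not cover GeNI-ADMM, because it needs a fixed metric, a bounded primal--dual region, and small subgradient residuals.
Errors in distance or value do not control such residuals: the derivative of $|z|+z^2/2$ exceeds $1$ in magnitude at every $z\neq0$.
The only earlier proof of the full theorem that we know is that of \citet{geni}.

\begin{table}[ht]
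\centering\small
\begin{tabular}{llll}
\toprule
Reference & Metrics & Subproblem errors & Guarantee\\
\midrule
\citet{cst} & fixed & residual & nonergodic\\
\citet{goncalves} & summable drift & none & KKT residuals\\
\citet{rasch} & scalar & several types & ergodic gap\\
\citet{banert} & nonincreasing & none & ergodic gap\\
\citet{lu} & fixed & residual, bounded region & ergodic gap\\
\citet{geni} & summable drift & distance ($x$), value ($z$) & objective, feasibility\\
\textbf{This work} & summable drift & distance ($x$), value ($z$) & objective, feasibility\\
\bottomrule
\end{tabular}
\caption{Related analyses. \citet{rasch} study the primal--dual hybrid gradient method.}\label{t:related}
\end{table}

Our ingredients are classical.
Lemma~\ref{l:growth} is the three-point inequality \citep{chenteboulle}, which \citet{cp} use to prove ergodic primal--dual rates.
Identity~\eqref{e:frechet} goes back to \citet{frechet}.
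Our Lyapunov function is that of \citet{deng} and \citet{geni}, and for exact solves, estimates like Lemma~\ref{l:step} are well known \citep{he,ouyang,banert}.
Comparing an inexact step with an exact one is an idea of \citet{rockafellar}, brought to ADMM by \citet{eckstein}.
\citet{dp} handle errors in value through strong convexity.
\citet{schmidt} and \citet{rasch} bound the iterates using the same inequality that gives the rate.
Our contribution is the short argument that these ingredients give when they are applied only at the saddle point.

\section{Technical preliminaries and assumptions}\label{s:prelim}
Expanding the squares shows that
\begin{gather}
\|a+c\|^2+\|b+c\|^2-\|a\|^2-\|a+b+c\|^2=\|b\|^2+\|c\|^2-\|a+b\|^2,\label{e:frechet}\\
\|y\|_A^2\le\|\hat y\|_A^2+2\langle y-\hat y,Ay\rangle\le\|\hat y\|_A^2+2\|y-\hat y\|_A\|y\|_A.\label{e:move}
\end{gather}
We need only one further tool.

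\begin{lemma}[Quadratic growth]\label{l:growth}
Let $A$ be psd, and let $h-\frac12\|\cdot\|_A^2$ be proper and convex on a convex set $Y$.
If $\hat y$ minimizes $h$ over $Y$, then $h(\hat y)+\frac12\|y-\hat y\|_A^2\le h(y)$ for all $y\in Y$.
\end{lemma}
\begin{proof}
For $0<\lambda<1$,
\[
h(\hat y)\le h((1-\lambda)\hat y+\lambda y)\le(1-\lambda)h(\hat y)+\lambda h(y)-\tfrac12\lambda(1-\lambda)\|y-\hat y\|_A^2.
\]
Subtract $(1-\lambda)h(\hat y)$, divide by $\lambda$, and let $\lambda\to0$.
\end{proof}

\subsection{Assumptions}
\begin{assumption}[Saddle point]\label{a:saddle}
Problem~\eqref{e:problem} has a solution $(x^\star,z^\star)$ with $p^\star$ finite, and there is $u^\star$ such that
$f(x)+g(z)+\rho\langle u^\star,Mx+Nz\rangle\ge p^\star$ on $X\times Z$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
The function $g$ is proper, convex, and lower semicontinuous.
The functions $f_1,f_2$ are convex and continuously differentiable, and for all $k\geq1$ and $x\in X$,
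\[
D_k(x):=f_2(x)-f_2(x^k)-\langle\nabla f_2(x^k),x-x^k\rangle\le\tfrac12\|x-x^k\|_{\Theta^k}^2.
\]
\end{assumption}

\citet{geni} impose this inequality on $f$ and call it $1$-relative smoothness.
That implies it for $f_2$, because $f_1$ is convex.
Convexity and smoothness of the two summands are implicit in their statement and are used in their proof.

\begin{assumption}[Summable errors]\label{a:err}
The sums $\E_x=\sum_{k\ge1}\varepsilon_x^k$ and $\E_z=\sum_{k\ge1}\sqrt{\varepsilon_z^k}$ are finite.
\end{assumption}

\begin{assumption}[Metrics]\label{a:metric}
There are $\tmin,\tmax>0$ and $\zeta^k\ge0$ with $\E_\zeta=\sum_{k\ge1}\zeta^k<\infty$ such that, for all $k\ge1$, we have $\tmin I\preceq\Theta^k\preceq\tmax I$ and
\begin{equation}\label{e:drift}
\begin{aligned}
\|x^{k+1}-x^\star\|_{\Theta^{k+1}}^2&\le(1+\zeta^k)\|x^{k+1}-x^\star\|_{\Theta^k}^2,\\
\|z^{k+1}-z^\star\|_{\Psi^{k+1}}^2&\le(1+\zeta^k)\|z^{k+1}-z^\star\|_{\Psi^k}^2.
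\end{aligned}
\end{equation}
\end{assumption}

These are Assumptions~1--4 of \citet{geni} with some requirements deleted.
We do not ask that $f$ be twice differentiable, that $g$ be finite, that $\Psi^k$ be bounded, or that $\Psi^k+\rho N^TN$ be uniformly positive definite.
Their $\E_\zeta$ carries an extra factor $\tau_\zeta=\prod_{k\ge2}(1+\zeta^k)\ge1$, so a bound in terms of our $\E_\zeta$ implies the same bound in terms of theirs.

\section{Sublinear convergence of GeNI-ADMM}\label{s:sublinear}
The following is Theorem~1 of \citet{geni}, without its hypothesis $Mx^1+Nz^1=0$.

\begin{theorem}[Ergodic convergence]\label{t:main}
Suppose Assumptions~\ref{a:saddle}--\ref{a:metric} hold and $u^1=0$.
Put $d_x=\|x^1-x^\star\|_{\Theta^1}$, $d_z=\|z^1-z^\star\|_{\Psi^1+\rho N^TN}$, $d_u=\|u^1-u^\star\|$, and
\[
\Gamma=\tfrac12d_x^2+\tfrac12d_z^2+C_x\E_x+C_z\E_z+C_\zeta\E_\zeta,
\]
with the constants given below.
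Then for every $t\ge1$, the averages $\bar x=\frac1t\sum_{k=2}^{t+1}x^k$ and $\bar z=\frac1t\sum_{k=2}^{t+1}z^k$ satisfy
\[
f(\bar x)+g(\bar z)-p^\star\le\frac\Gamma t,\qquad
\|M\bar x+N\bar z\|\le\frac2t\sqrt{\frac\Gamma\rho+d_u^2}.
\]
In particular, both quantities are at most $\epsilon$ after $\mathcal O(1/\epsilon)$ iterations.
\end{theorem}

The constants are $C_x=2KR+\Lambda$, $C_z=2\sqrt2R$, and $C_\zeta=R^2/2$, where
\begin{gather*}
K=\sqrt{\tmax}+3\sqrt\rho\,\|M\|,\qquad
R=e^{\E_\zeta/2}\Big(\sqrt{d_x^2+d_z^2+\rho d_u^2}+3K\E_x+3\sqrt2\,\E_z\Big),\\
\Lambda=\max\big\{\|\nabla f(x)+\rho M^Tu^\star\|:\ x\in X,\ \tmin\|x-x^\star\|^2\le R^2\big\}.
\end{gather*}
The constants of \citet{geni} are unspecified.
Like ours, they depend on the data, the starting point, and the error sums through a bound on the iterates.

\subsection{Our approach}\label{s:approach}
We move the saddle point to the origin.
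Multiplying $M$, $N$, $u^k$, and $u^\star$ by $\sqrt\rho$ reduces the algorithm and the theorem to the case $\rho=1$.
Translating $(x,z)$ by $(x^\star,z^\star)$ leaves $Mx+Nz$ unchanged, and constants may be subtracted from $f$ and $g$.
So in all proofs we assume
\[
\rho=1,\qquad x^\star=0,\qquad z^\star=0,\qquad f(0)=g(0)=p^\star=0.
\]
Define
\[
F(x)=f(x)+\langle u^\star,Mx\rangle,\qquad G(z)=g(z)+\langle u^\star,Nz\rangle,\qquad v^k=u^k-u^\star.
\]
The convex functions $F$ and $G$ vanish at $0$.
By Assumption~\ref{a:saddle}, they are nonnegative on $X$ and $Z$, respectively.
Up to additive constants, the two subproblem objectives at iteration $k$ are
\begin{align*}
h_x(x)&=(F-D_k)(x)+\tfrac12\|x-x^k\|_{\Theta^k}^2+\tfrac12\|Mx+Nz^k+v^k\|^2,\\
h_z(z)&=G(z)+\tfrac12\|z-z^k\|_{\Psi^k}^2+\tfrac12\|Mx^{k+1}+Nz+v^k\|^2.
\end{align*}
Here $F-D_k$ is convex, since it is $f_1$ plus an affine function.
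We measure the distance to the origin before and after iteration $k$ by $r_k,s_k\ge0$, where
\begin{align*}
r_k^2&=\|x^k\|_{\Theta^k}^2+\|z^k\|_{\Psi^k}^2+\|Nz^k\|^2+\|v^k\|^2,\\
s_k^2&=\|x^{k+1}\|_{\Theta^k}^2+\|z^{k+1}\|_{\Psi^k}^2+\|Nz^{k+1}\|^2+\|v^{k+1}\|^2.
\end{align*}
Condition~\eqref{e:drift} gives
\begin{equation}\label{e:rs}
r_{k+1}^2\le(1+\zeta^k)s_k^2.
\end{equation}

\subsection{Controlling one iteration}
\begin{lemma}[One-step inequality]\label{l:step}
Let $\eta_k=K\varepsilon_x^k+\sqrt{2\varepsilon_z^k}$. Under Assumptions~\ref{a:saddle}--\ref{a:metric},
\[
2F(\hat x^{k+1})+2G(z^{k+1})+\|Mx^{k+1}+Nz^k\|^2+s_k^2\le r_k^2+2\eta_k(r_k+s_k)+\eta_k^2.
\]
\end{lemma}
\begin{proof}
Write $\hat x=\hat x^{k+1}$, $\hat z=\hat z^{k+1}$, $a=Mx^{k+1}$, $b=Nz^k$, and $c=v^k$.
The dual update says $a+c=v^{k+1}-Nz^{k+1}$, so
\begin{equation}\label{e:abc}
\|a\|+\|a+b+c\|\le2\|a+c\|+\|b\|+\|c\|\le2\sqrt2\,s_k+\sqrt2\,r_k\le3(r_k+s_k).
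\end{equation}

\emph{The $x$-subproblem.}
Apply Lemma~\ref{l:growth} to $h_x$ with $A=\Theta^k+M^TM$ and $y=0$.
Since $D_k(\hat x)\le\frac12\|\hat x-x^k\|_{\Theta^k}^2$ and $D_k(0)\ge0$, we obtain
\[
2F(\hat x)+\|\hat x\|_{\Theta^k}^2+\|M\hat x\|^2+\|M\hat x+b+c\|^2\le\|x^k\|_{\Theta^k}^2+\|b+c\|^2.
\]
Replace $\hat x$ by $x^{k+1}$ in the three squares on the left.
By \eqref{e:move} and \eqref{e:abc}, their sum grows by at most $2\varepsilon_x^k\big(\sqrt{\tmax}\,s_k+3\|M\|(r_k+s_k)\big)$. Hence
\begin{equation}\label{e:x}
2F(\hat x)+\|x^{k+1}\|_{\Theta^k}^2+\|a\|^2+\|a+b+c\|^2\le\|x^k\|_{\Theta^k}^2+\|b+c\|^2+2K\varepsilon_x^k(r_k+s_k).
\end{equation}

\emph{The $z$-subproblem.}
Apply Lemma~\ref{l:growth} to $h_z$ with the matrix $B=\Psi^k+N^TN$.
The choices $y=0$ and $y=z^{k+1}$ give
\[
2h_z(\hat z)+\|\hat z\|_B^2\le\|z^k\|_{\Psi^k}^2+\|a+c\|^2,\qquad\|z^{k+1}-\hat z\|_B^2\le2\varepsilon_z^k.
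\]
Replace $\hat z$ by $z^{k+1}$ in the first inequality.
Its first term grows by at most $2\varepsilon_z^k\le\eta_k^2$, and by \eqref{e:move} its second term grows by at most $2\sqrt{2\varepsilon_z^k}\,s_k$.
As $2h_z(z^{k+1})\ge2G(z^{k+1})+\|v^{k+1}\|^2$, we get
\begin{equation}\label{e:z}
2G(z^{k+1})+\|v^{k+1}\|^2+\|z^{k+1}\|_B^2\le\|z^k\|_{\Psi^k}^2+\|a+c\|^2+2\sqrt{2\varepsilon_z^k}\,s_k+\eta_k^2.
\end{equation}
Adding \eqref{e:x} and \eqref{e:z} and applying \eqref{e:frechet} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\begin{proof}
Since $F,G\ge0$, Lemma~\ref{l:step} gives $s_k(s_k-2\eta_k)\le(r_k+\eta_k)^2$, which forces $s_k-2\eta_k\le r_k+\eta_k$.
By \eqref{e:rs} and induction,
\begin{equation}\label{e:bounded}
s_k\le r_k+3\eta_k\le\Big(r_1+3\sum_{j\le k}\eta_j\Big)\prod_{j<k}\sqrt{1+\zeta^j}\le R.
\end{equation}
Thus the error terms in Lemma~\ref{l:step} total at most $4R\eta_k$.
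Also $\tmin\|x^{k+1}\|^2\le R^2$, so $\|\nabla F(x^{k+1})\|\le\Lambda$, and convexity gives $F(x^{k+1})\le F(\hat x^{k+1})+\Lambda\varepsilon_x^k$.
The lemma therefore becomes
\begin{equation}\label{e:clean}
2F(x^{k+1})+2G(z^{k+1})+\|Mx^{k+1}+Nz^k\|^2+s_k^2\le r_k^2+2C_x\varepsilon_x^k+2C_z\sqrt{\varepsilon_z^k}.
\end{equation}
By \eqref{e:rs} and \eqref{e:bounded}, $s_k^2\ge r_{k+1}^2-R^2\zeta^k$.
Sum \eqref{e:clean} over $k=1,\dots,t$, and use Jensen's inequality and $r_{t+1}\ge\|v^{t+1}\|$, to obtain
\begin{equation}\label{e:sum}
2t\big(F(\bar x)+G(\bar z)\big)+\|u^{t+1}-u^\star\|^2\le2\Gamma+\|u^\star\|^2.
\end{equation}
Because $u^1=0$, the dual updates sum to $u^{t+1}=t(M\bar x+N\bar z)$.
So the left side of \eqref{e:sum} equals
\[
2t\big(f(\bar x)+g(\bar z)\big)+\|u^{t+1}\|^2+\|u^\star\|^2,
\]
which proves the first bound.
For the second, drop $F,G\ge0$ from \eqref{e:sum}:
\[
t^2\|M\bar x+N\bar z\|^2=\|u^{t+1}\|^2\le2\|u^{t+1}-u^\star\|^2+2\|u^\star\|^2\le4(\Gamma+d_u^2).\qedhere
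\]
\end{proof}

\section{Linear convergence of GeNI-ADMM}\label{s:linear}
Inequality~\eqref{e:clean} holds for any $u^1$, and we have not yet used its term $\|Mx^{k+1}+Nz^k\|^2$.
That term gives linear convergence under the following hypotheses, all of which are made in \citet{geni}.

\begin{assumption}[Strongly convex setting]\label{a:strong}
The set $X$ is the whole space, and $f$ is $\sigma_f$-strongly convex with $L_f$-Lipschitz gradient.
The matrices $MM^T$ and $N^TN$ are invertible.
There are $\psi_{\max},q>0$ such that $\Psi^k\preceq\psi_{\max}I$, $\varepsilon_x^{k+1}\le\varepsilon_x^k/(1+q)$, and $\varepsilon_z^{k+1}\le\varepsilon_z^k/(1+q)^2$ for all $k$.
\end{assumption}

Under this assumption, $\nabla f_1$ and $\nabla f_2$ are also $L_f$-Lipschitz.
Indeed, convexity of both summands gives $0\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac{L_f}2\|y-x\|^2$ for all $x,y$, and these inequalities characterize convex functions with $L_f$-Lipschitz gradient \citep[Theorem~2.1.5]{nesterov}.

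\begin{theorem}[Linear convergence]\label{t:linear}
Suppose Assumptions~\ref{a:saddle}--\ref{a:strong} hold, and let
\[
\Phi^k=\tfrac1\rho\|x^k-x^\star\|_{\Theta^k}^2+\tfrac1\rho\|z^k-z^\star\|_{\Psi^k+\rho N^TN}^2+\|u^k-u^\star\|^2.
\]
There is $\delta_0>0$, depending only on $\sigma_f,L_f,\rho,M,N,\tmax,\psi_{\max}$, such that $\sup_k(1+\delta)^k\Phi^k<\infty$ whenever $0<\delta\le\delta_0$ and $\delta<q$.
\end{theorem}

This implies Theorem~2 of \citet{geni}, which bounds $(1+\delta)^k\Phi^k$ by a constant under the additional condition $\tmin>L_f^2/\sigma_f$.
As they do, we follow \citet{deng} in recovering the dual error from stationarity of the $x$-subproblem.
For exact solves and fixed metrics, see also \citet{zhang}.

\begin{proof}
Now $0$ minimizes $F$ over the whole space, so $\nabla F(0)=0$ and $2F(x)\ge\sigma_f\|x\|^2$. Put
\[
W_k=r_k^2+\tfrac{\sigma_f}2\|x^k\|^2,\qquad
P_k=\tfrac{\sigma_f}2\big(\|x^k\|^2+\|x^{k+1}\|^2\big)+\|Mx^{k+1}+Nz^k\|^2.
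\]
Then \eqref{e:clean} and \eqref{e:rs} give
\[
W_{k+1}\le(1+\zeta^k)\big(W_k-P_k+2C_x\varepsilon_x^k+2C_z\sqrt{\varepsilon_z^k}\big).
\]
By the definition of $P_k$, the vectors $x^k$, $x^{k+1}$, $\hat x=\hat x^{k+1}$, and $Nz^k$ have norm $\mathcal O(\sqrt{P_k}+\varepsilon_x^k)$, with constants depending only on the listed parameters.
So does $M^Tv^k$, because $\nabla h_x(\hat x)=0=\nabla F(0)$ gives
\[
-M^Tv^k=\big[\nabla f_1(\hat x)-\nabla f_1(0)\big]+\big[\nabla f_2(x^k)-\nabla f_2(0)\big]+\Theta^k(\hat x-x^k)+M^T(M\hat x+Nz^k).
\]
Since $N$ and $M^T$ are injective, the same bound holds for $z^k$ and $v^k$.
Hence $\delta_0W_k\le P_k+(\varepsilon_x^k)^2$ for some $\delta_0\in(0,1)$.
For $0<\delta\le\delta_0$, it follows that
\[
W_{k+1}\le(1+\zeta^k)\big((1-\delta)W_k+C(1+q)^{-k-1}\big),
\]
with $C$ independent of $k$.
Multiply by $(1+\delta)^{k+1}$, use $(1+\delta)(1-\delta)\le1$, and iterate:
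\[
(1+\delta)^kW_k\le e^{\E_\zeta}\Big((1+\delta)W_1+C\sum_{j\ge2}\Big(\frac{1+\delta}{1+q}\Big)^j\Big).
\]
The series converges when $\delta<q$, and in the original scaling $\rho\Phi^k=r_k^2\le W_k$.
\end{proof}

\section{Applications}\label{s:app}
NysADMM is the case $M=I$, $N=-I$, $f_1=0$, $\Psi^k=0$, with $\Theta^k$ a multiple of $\nabla^2f(x^k)$.
To secure $\Theta^k\succeq\tmin I$, \citet{geni} add a multiple of the identity to the Hessian.
Our proof needs only a weaker condition, familiar from fixed-metric analyses \citep{cst}.

\begin{corollary}[Singular metrics]
Theorem~\ref{t:main} remains true if $\Theta^k\succeq\tmin I$ is weakened to $\Theta^k+\rho M^TM\succeq\tmin I$, provided $R^2$ is replaced by $7R^2$ in the definition of $\Lambda$.
\end{corollary}
\begin{proof}
The lower bound on $\Theta^k$ was used only to bound $\|x^{k+1}\|$ after \eqref{e:bounded}.
With $\rho=1$, we have $\|Mx^{k+1}\|\le\|v^{k+1}-Nz^{k+1}\|+\|v^k\|\le(\sqrt2+1)R$.
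Therefore $\tmin\|x^{k+1}\|^2\le s_k^2+\|Mx^{k+1}\|^2\le7R^2$.
\end{proof}

When $M=I$, the weaker condition always holds with $\tmin=\rho$.
So unregularized NysADMM has the $\mathcal O(1/t)$ rate whenever the other hypotheses, including \eqref{e:drift}, hold for the unregularized matrices.

\section{Conclusion}
The ergodic rate of GeNI-ADMM follows from comparing each subproblem's minimum with its value at a solution.
Linearization costs nothing in this comparison, inexactness perturbs four squared norms and one function value, and a change of metric contributes a factor $1+\zeta^k$.
We have kept the drift condition~\eqref{e:drift} as a hypothesis, as in the original theorem.
It would be useful to know for which nonquadratic losses the Hessians along the iterates satisfy it automatically.

\end{document}
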